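# Budgeted Mirror Statistics for Model Alignment: Finite-Sample FDR Control at the Optimal Cost in Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels certifying that a model's outputs are aligned are expensive, while unlabeled outputs are cheap. Conformal Mirror Statistics (CMS) spend their calibration labels only on locating the center of the null scores. Their false discovery rate (FDR) guarantee is asymptotic and needs the number of labels to grow polynomially with the test set. We give mirror procedures that control the FDR in finite samples for heterogeneous null scores that are symmetric about an unknown center. No condition on moments, densities, signal strength or growth is needed. We then determine what the unknown center costs. Selection is possible with any number $n>\log_2(1/\alpha)$ of labeled nulls, and no valid nonrandomized rule can select with $n<\log_2(1/\alpha)$. In regular two-group models with plentiful unlabeled data, one of our procedures loses power $K/n+o(1/n)$ against the mirror oracle that knows the center, with $K$ explicit. No valid procedure attains a smaller constant, even if it is designed for the true model.

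## 1 Introduction

A practitioner who deploys a foundation model wants to keep the outputs that an expert would accept, while limiting the fraction of kept outputs that an expert would reject. Conformal selection does this when labeled and unlabeled units are exchangeable (Jin & Candès, 2023; Gui et al., 2024). Its $p$-values are coarse when labels are few, and heterogeneous data violate exchangeability.

The paper *Conformal Mirror Statistics for Model Alignment*, cited here as [CMS], replaces exchangeability by symmetry. It centers the predicted alignment scores at the average score of the misaligned calibration units and compares the two tails. Its main result, Theorem 3.6, asserts that $\limsup\mathrm{FDR}\le\alpha$. The hypotheses include bounded second moments, bounded densities, polynomial growth of the calibration set, and the existence of a good fixed threshold.

The obstacle to an exact guarantee is that all test statistics share the error in the estimated center. An upper confidence bound for the center restores validity, but with $n$ labeled nulls it loses power of order at least $n^{-1/2}$. We instead give every candidate center its own FDR budget and choose one threshold that respects all the budgets. With suitable budgets, errors in the two directions cancel on average and the loss falls to its optimal value.

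### 1.1 Main results

- **Finite-sample control.** Under symmetry about an unknown center, our procedures have $\mathrm{FDR}\le\alpha$ without any of the four hypotheses above (Theorem 3.3). Under the approximate symmetry assumed in [CMS], we obtain an explicit error bound with no growth condition (Corollary 3.4).

- **Fewest labels.** The threshold for selection is $\log_2(1/\alpha)$ labeled nulls, whatever the size of the test set (Proposition 3.6). Five suffice at $\alpha=0.05$.

- **Optimal power, including the constant.** In regular models with $m\gg n^2\log n$ test units, the smallest possible power loss is $K/n+o(1/n)$. One procedure attains it without knowing the model (Theorem 3.8).

## 2 Related Literature

**Conformal selection with few labels.** Bates et al. (2023), Jin & Candès (2023) and Gui et al. (2024) prove finite-sample control under exchangeability. Mary & Roquain (2022) study how many null samples are needed to mimic an oracle. Choi (2026) and Deng & Fu (2026) analyze small calibration sets. These guarantees rest on calibration and test nulls having the same law, or laws within a known discrepancy. Our null scores share only a center.

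**Mirror statistics.** With a known center, finite-sample control is due to Barber & Candès (2015), and Arias-Castro & Chen (2017) establish the corresponding detection boundary. Dai et al. (2023) give the asymptotic argument used in [CMS]. Tian et al. (2025) allow unknown error laws that are symmetric about zero. Zhang (2026) shows that a shared Gaussian shift drives the all-null FDR of the mirror threshold to $1/2$, and gives repairs based on conditional sign odds. Estimated nulls are also studied by Efron (2004) and Roquain & Verzelen (2022), in Gaussian families. Our Proposition 3.2 adapts the leave-one-out method of Barber et al. (2020). Its one-sided tail condition appears, for a known center, in Li & Zhang (2025).

**Decisions under a nuisance parameter.** Algorithm 1 applies the confidence-set device of Berger & Boos (1994). Budgets indexed by an unknown state come from Grünwald (2023), Andrews & Chen (2025), and the e-closure principles of Xu et al. (2025) and Bai & Ramdas (2026). Normalizing a budget conditionally follows Fithian & Lei (2022) and Bai & Ramdas (2026). In our problem the false discovery proportion (FDP) remains unobserved even when the center is given, so an additional argument is needed. We also use adaptive location estimation (Stone, 1975; Bickel, 1982) and the variance bound of Chapman & Robbins (1951). To our knowledge, Proposition 3.2 and the matching second-order bounds of Theorem 3.8 are new.

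## 3 Methodology

### 3.1 Problem settings and preliminary

An alignment predictor is fitted on a training split and then held fixed. Let $Y_1,\dots,Y_m$ be its scores on the test units. Let $\mathcal H_0$ be the set of misaligned (null) test units, $\mathcal H_1$ its complement, and $m_0=|\mathcal H_0|$. Let $Z_1,\dots,Z_n$ be the scores of the misaligned calibration units, with mean $\bar Z$.

A procedure maps $(Y,Z)$, and possibly independent randomness, to a set $\widehat S\subseteq[m]$. We write

$$
\mathrm{FDP}=\frac{|\widehat S\cap\mathcal H_0|}{|\widehat S|\vee1},\qquad
\mathrm{FDR}=\mathbb E\,\mathrm{FDP},\qquad
\mathrm{Power}=\mathbb E\,\frac{|\widehat S\cap\mathcal H_1|}{|\mathcal H_1|\vee1}.
$$

Fix $\alpha\in(0,1)$. Validity statements are conditional on the training split and on which units are aligned. Probability spaces are taken to be complete.

**Assumption 3.1** (Unknown common center). *There are $\mu\in\mathbb R$ and $\eta\ge0$ such that:*

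*(a) for each $j\in\mathcal H_0$, almost surely for all $t>\mu$,*
$$\mathbb P(Y_j\ge t\mid Y_{-j},Z)\le\mathbb P(Y_j\le2\mu-t\mid Y_{-j},Z)+\eta;$$

*(b) given $Y$, the law of $(Z_i-\mu)_{i\le n}$ is unchanged by flipping the signs of any coordinates.*

We call a procedure **valid** if $\mathrm{FDR}\le\alpha$ whenever Assumption 3.1 holds with $\eta=0$. This covers independent scores whose null laws are symmetric about $\mu$. Those laws may all differ, have atoms, or have no mean. The aligned scores may have any laws.

### 3.2 Budgeted mirror statistics

Put $R(t)=\#\{j:Y_j\ge t\}$ and $N(t)=\#\{j:Y_j\le t\}$. If the center were $\theta$, the mirror estimate of the FDP at threshold $t$ would be

$$
\widehat H(\theta,t)=\min\Big\{1,\frac{1+N(2\theta-t)}{R(t)\vee1}\Big\}\qquad(\theta<t<\infty).\tag{1}
$$

Set $\widehat H(\theta,t)=1$ for all other $t$. A **budget** is a function $q:\mathbb R\to[0,\infty)$. Fix a minimum selection size $r\ge1$, with default $r=1$. Call $t\in\mathbb R$ **feasible** if

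$$
R(t)\ge r\quad\text{and}\quad\widehat H(\theta,t)\le q(\theta)\ \text{ for every }\theta\in\mathbb R.\tag{2}
$$

Let $\widehat S(q)=\{j:Y_j\ge t\text{ for some feasible }t\}$. Our first budget is meant for very few labels.

---

**Algorithm 1** Step budget

1. Fix $k\le n$ with $\delta:=\mathbb P\{\mathrm{Bin}(n,1/2)\ge k\}<\alpha$.
2. Put $U=\max(\bar Z,Z_{(k)})$, where $Z_{(k)}$ is the $k$th smallest calibration score.
3. Return $\widehat S(q)$, where $q(\theta)=(\alpha-\delta)/(1-\delta)$ for $\theta\le U$ and $q(\theta)=1$ otherwise.

---

This is the Barber–Candès rule centered at $U$, at a reduced level.

The second budget asks how large the mirror estimate of a plug-in threshold would be if the center were $\theta$. It then divides this quantity by its average over sign flips about $\theta$. Fix a sequence $(\psi_k)$ of smooth, odd, compactly supported functions that is uniformly dense among the continuous, odd, compactly supported functions. Let $\|\psi\|$ be the largest supremum norm of $\psi,\psi',\psi'',\psi'''$.

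---

**Algorithm 2** Adaptive budget ($n,m\ge2$)

1. Let $\tilde\mu$ be a median of the first $n_0=\lfloor\sqrt n\rfloor$ calibration scores. Let $\tilde A_k$ and $\tilde B_k$ be the averages of $\psi_k^2(Z_i-\tilde\mu)$ and $\psi_k'(Z_i-\tilde\mu)$ over $i\le n_0$. Among $k\le n$ with $\|\psi_k\|\le\log n$ and $\tilde B_k\ge1/\log n$, choose $\psi=\psi_k$ minimizing $\tilde A_k/\tilde B_k^2$. Take $\psi=0$ if there is no such $k$.

2. For a vector of signs $s$, put
$$D_\theta(s)=\frac{\sum_{i>n_0}s_i\,\psi(Z_i-\theta)}{\sum_{i>n_0}\psi'(Z_i-\theta)},$$
with value $0$ if the denominator vanishes. Write $D_\theta=D_\theta(1,\dots,1)$.

3. Put $\delta=\alpha/n^2$. Let $\mathcal C$ be the set of $\theta$ for which both $\#\{i:Z_i\le\theta\}$ and $\#\{i:Z_i\ge\theta\}$ are at least $n/2-\sqrt{(n/2)\log(2/\delta)}$.

4. Split the test units into odd and even indices. For each half, let $\tilde H$ be (1) computed on the *other* half, and put
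$$\tilde t(\theta)=\inf\{t:\tilde H(\theta,t)\le\alpha\},\qquad w_\theta(d)=\tilde H\big(\theta,\tilde t(\theta+d)\big)\in(0,1].$$
Apply (2) to the current half with
$$q(\theta)=(\alpha-\delta)\,\frac{w_\theta(D_\theta)}{\mathbb E_s\,w_\theta(D_\theta(s))}\quad(\theta\in\mathcal C),\qquad q(\theta)=1\quad(\theta\notin\mathcal C).\tag{3}$$
Here $\mathbb E_s$ averages over uniform signs. Call the two selections $S_1$ and $S_2$.

5. From each of $S_1$ and $S_2$, draw a uniformly random subset of size $\min(|S_1|,|S_2|)$. Return the union.

---

### 3.3 FDR control

Constraints with $\theta<\mu$ inspect scores beyond the mirror image of $t$. The resulting threshold therefore need not be a stopping time in the usual martingale proof. The next proposition shows that these constraints do no harm.

**Proposition 3.2** (One selection for all centers). *Let $q$ be a fixed budget. Suppose that $\mathbb P(Y_j\ge t\mid Y_{-j})\le\mathbb P(Y_j\le2\mu-t\mid Y_{-j})+\eta$ for all $j\in\mathcal H_0$ and $t>\mu$. Then $\widehat S(q)$ has $\mathrm{FDR}\le q(\mu)+\eta m_0/r$.*

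**Theorem 3.3** (Finite-sample FDR control). *Under Assumption 3.1, Algorithms 1 and 2 satisfy*
$$\mathrm{FDR}\le\alpha+\eta\,m_0/r$$
*for all $n,m$ for which they are defined. In particular, both are valid.*

The assumptions of [CMS] make the calibration scores only approximately symmetric. The next result covers those assumptions, in the form in which they are used there.

**Corollary 3.4.** *Suppose that all scores are independent and that each $Z_i$ has mean $\mu$ and variance at most $\sigma^2$. Suppose that each null $Y_j$ has a density bounded by $L$, and that $Y_j-\mu$ and $\mu-Y_j$ are within Kolmogorov distance $\eta$. Then Algorithm 1 satisfies*

$$
\mathrm{FDR}\le\alpha+\frac mr\Big(\eta+\frac{2L\sigma}{\sqrt n}\Big),\qquad
\mathbb E(\mathrm{FDP}-\alpha)_+\le\frac mr\Big(\eta+\frac{2L\sigma}{\sqrt n}+\frac8{\sqrt m}\Big).
$$

Take $r$ to be any fixed positive fraction of $m$. Both conclusions of Theorem 3.6 of [CMS] then hold for Algorithm 1 as $\eta\to0$ and $n,m\to\infty$, at arbitrary relative rates.

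*Remark 3.5 (On changing the procedure).* The original rule cannot satisfy Theorem 3.3. It uses $M_j=Y_j-\bar Z$ and omits the $1$ in the numerator of (1). Let all scores be null and i.i.d. with the symmetric triangular density on $[-1,1]$. With probability $1/2$, the $M_j$ of largest magnitude is positive, and it is then selected. Thus $\mathrm{FDR}\ge1/2$ for all $n,m$. The fixed threshold $2$ has zero FDP here, so Theorem 3.6 of [CMS], read literally, also needs a further hypothesis.

### 3.4 The cost in labels and power

**Proposition 3.6** (Number of labels).

*(a) At every data vector, a valid procedure makes a nonempty selection with probability at most $2^n\alpha$. Hence a valid nonrandomized procedure never selects if $n<\log_2(1/\alpha)$.*

*(b) Fix $n>\log_2(1/\alpha)$, $b\in(0,1)$ and $b'>b$. Let the scores be independent, with $N(\mu,1)$ nulls and with $\lceil m^{1-b}\rceil$ aligned scores distributed as $N(\mu+\sqrt{2b'\log m},1)$. Then Algorithm 1 with $k=n$ and $r=1$ has power tending to $1$ as $m\to\infty$.*

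The condition $b'>b$ is the detection boundary for a known null (Arias-Castro & Chen, 2017). By comparison, a nonempty conformal BH selection with $n_{\rm cal}$ labels has at least $m/\{\alpha(n_{\rm cal}+1)\}$ elements. In (b), such a selection is almost entirely false if $n_{\rm cal}=o(m^b)$.

We now find the exact power cost. The following model is used only to evaluate power. Procedures must still be valid in the sense of Section 3.1.

**Assumption 3.7** (Regular two-group model).

- *Test units are i.i.d. and null with probability $\pi_0=1-\pi_1\in(0,1)$.*
- *The null and aligned densities $f_0,f_1$ are positive and $C^2$, $f_0$ is symmetric about $\mu$, and $f_1/f_0$ is strictly increasing. The mixture $f=\pi_0f_0+\pi_1f_1$ has $f'\in L^1$.*
- *With $F$ the distribution function of $f$ and $\bar F=1-F$, some $t^*>\mu$ satisfies $F(2\mu-t^*)=\alpha\bar F(t^*)$.*
- *The $Z_i-\mu$ are i.i.d. and independent of the test units. Their density $p$ is positive, even and $C^2$, and $(\log p)''$ is bounded.*

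The density $p$ need not match the test null. It may be Gaussian, logistic or Cauchy, for example. Let $I=\int(p')^2/p$ be its Fisher information, and define

$$
\ell_\theta(x)=\min\Big\{1,\frac{f(2\theta-x)}{f(x)}\Big\},\qquad
h(t)=\frac{\int_t^\infty\ell_\mu f}{\bar F(t)},\qquad
\beta(t)=\int_t^\infty f_1 .
$$

The local FDR $\ell=\pi_0f_0/f$ is strictly decreasing, and $f(2\mu-x)/f(x)=\ell(x)/\ell(2\mu-x)$. So $\ell_\mu$ equals $1$ up to $\mu$ and strictly decreases afterwards. It follows that $h'=(h-\ell_\mu)f/\bar F<0$, and that $h(t)=F(2\mu-t)/\bar F(t)$ for $t\ge\mu$.

Let $\rho=\beta\circ h^{-1}$. Then $\rho(\alpha)=\beta(t^*)$ is the limiting power of the mirror rule that knows $\mu$. Put

$$
a=\frac{2f(2\mu-t^*)}{\bar F(t^*)},\qquad K=-\frac{\rho''(\alpha)\,a^2}{2I}.\tag{4}
$$

For the lower bound we need the power curve to lie strictly below its tangent at $\alpha$. With $\gamma=\rho'(\alpha)>0$ and $G(t)=\rho(\alpha)+\gamma\{h(t)-\alpha\}-\beta(t)$, the condition is

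$$
\rho''(\alpha)<0,\qquad\rho(\alpha)>\gamma\alpha,\qquad G(t)>0\ \text{ for all }t\in[-\infty,\infty)\setminus\{t^*\}.\tag{T}
$$

**Theorem 3.8** (Exact power cost of the unknown center). *Let Assumption 3.7 hold, let $r=1$, and let $n\to\infty$ with $\epsilon:=\sqrt{\log n/m}\to0$.*

*(a) Algorithm 2 satisfies*
$$\mathrm{Power}=\rho(\alpha)-\frac Kn+o(1/n)+O(\epsilon).$$

*(b) If (T) holds and $m/n^2\to\infty$, then every sequence of valid procedures, even one chosen with knowledge of the model, satisfies*
$$\mathrm{Power}\le\rho(\alpha)-\frac Kn+o(1/n).$$

*(c) If $\alpha<1/2$, there is $c>0$ such that Algorithm 1, with any choice of $k$, has $\mathrm{Power}\le\rho(\alpha)-c/\sqrt n+O(\epsilon)$.*

Under (T), Algorithm 2 is therefore optimal up to $o(1/n)$ whenever $m\gg n^2\log n$.

*Remark 3.9 (On the constant).* The number $a$ is the sensitivity of the mirror estimate to the center. Validity forces the realized level of a nearly optimal rule to fluctuate with variance at least about $a^2/(nI)$. The curvature of $\rho$ turns this variance into lost power. Some condition like (T) is needed. Where the power curve lies below its concave envelope, randomizing between thresholds increases power, as in Nie & Wu (2023).

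## 4 A Gaussian Example

We check that (T) holds in a standard model. Let $f_0=\phi$ and $f_1=\phi(\cdot-\Delta)$, where $\phi$ is the standard normal density, and fix $\alpha<\pi_0/(\pi_0+2\pi_1)$.

As $\Delta\to\infty$, $h$ converges to $\pi_0\bar\Phi/(\pi_0\bar\Phi+\pi_1)$ in $C^2$ on compact subsets of $[0,\infty)$. Hence $t^*\to t_\infty\in(0,\infty)$ and $\rho(\alpha)\to1$, while $\gamma=\phi(t^*-\Delta)/|h'(t^*)|\to0$. Let $J=[t_\infty/2,t_\infty+1]$ and write

$$G(t)=\Phi(t-\Delta)-\Phi(t^*-\Delta)+\gamma\{h(t)-\alpha\},\qquad\Phi(t^*-\Delta)=O(\gamma/\Delta).$$

- On $J$, the function $\rho'(h(t))=\phi(t-\Delta)/|h'(t)|$ has logarithmic derivative $\Delta+O(1)>0$. So $\rho''<0$ on $h(J)$, and $G>0$ on $J\setminus\{t^*\}$.
- To the left of $J$, $h-\alpha$ is bounded below by a positive constant, so $G>0$.
- To the right of $J$, $\Phi(t-\Delta)/\gamma\to\infty$ uniformly, so $G>0$.

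Thus (T) holds for every sufficiently large fixed $\Delta$. With $N(0,\sigma^2)$ calibration nulls, the optimal loss is $|\rho''(\alpha)|a^2\sigma^2/(2n)+o(1/n)$.

## 5 Conclusion

Mirror selection with an estimated center can control the FDR exactly. It needs about $\log_2(1/\alpha)$ labeled nulls to start, and its optimal power cost in regular models is $K/n$.

The constant is established when $m\gg n^2\log n$, and we do not determine the optimal loss for smaller test sets. The lower bounds concern procedures that are valid under heterogeneity, so they do not apply to methods that assume exchangeability. Algorithm 2 uses an exact average over signs, and we have not studied its efficient implementation or run experiments.

## References

- [CMS] *Conformal Mirror Statistics for Model Alignment: Uncertainty Quantification with FDR Control.* Manuscript.
- Andrews, I. & Chen, J. (2025). Certified decisions. arXiv:2502.17830.
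- Arias-Castro, E. & Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Statist.*
- Bai, T. & Ramdas, A. (2026). A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.
- Barber, R. F. & Candès, E. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.*
- Barber, R. F., Candès, E. & Samworth, R. (2020). Robust inference with knockoffs. *Ann. Statist.*
- Bates, S., Candès, E., Lei, L., Romano, Y. & Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.*
- Berger, R. & Boos, D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA.*
- Bickel, P. (1982). On adaptive estimation. *Ann. Statist.*
- Chapman, D. & Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*
- Choi, S. (2026). Conformal selection under prevalence shift: FDR bounds and finite calibration. arXiv:2606.22336.
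- Dai, C., Lin, B., Xing, X. & Liu, J. S. (2023). False discovery rate control via data splitting. *JASA.*
- Deng, M. & Fu, Y. (2026). Smoothed conformal testing with small calibration sets. arXiv:2611.27315.
- Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *JASA.*
- Fithian, W. & Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.*
- Grünwald, P. (2023). The e-posterior. arXiv:2301.01335.
- Gui, Y., Jin, Y. & Ren, Z. (2024). Conformal alignment: knowing when to trust foundation models with guarantees. *NeurIPS.*
- Jin, Y. & Candès, E. (2023). Selection by prediction with conformal p-values. *JMLR.*
- Li, G. & Zhang, X. (2025). A note on e-values and multiple testing. *Biometrika.*
- Mary, D. & Roquain, E. (2022). Semi-supervised multiple testing. *Electron. J. Statist.*
- Nie, Y. & Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
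- Roquain, E. & Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.*
- Stone, C. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*
- Tian, Y., Zhao, Z. & Sun, W. (2025). Conformalized multiple testing under unknown null distribution with symmetric errors. arXiv:2509.04231.
- Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. & Goeman, J. (2025). Bringing closure to false discovery rate control. arXiv:2509.02517.
- Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

## A Proof of Proposition 3.2

We may assume $q(\mu)<1$. Every feasible $t$ then satisfies $t>\mu$ and $1+N(2\mu-t)\le q(\mu)R(t)$.

Let $Y^j$ be $Y$ with its $j$th entry replaced by $+\infty$. Let $\mathcal T_j\subseteq(\mu,\infty)$ be the union of the half-lines $[t,\infty)$ over all $t$ feasible for $Y^j$. Put

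$$R_j=1+\#\{i\ne j:Y_i\in\mathcal T_j\},\qquad N_j=1+\#\{i\ne j:2\mu-Y_i\in\mathcal T_j\}.$$

All three objects are functions of $Y_{-j}$. There are finitely many scores. So if $\mathcal T_j\ne\emptyset$, then $R_j$ and $N_j$ are the values of $R(t)$ and $1+N(2\mu-t)$ for $Y^j$ at some feasible $t$. Hence

$$R_j\ge r,\qquad N_j\le q(\mu)R_j\qquad\text{whenever }\mathcal T_j\ne\emptyset.\tag{5}$$

**Step 1: reflect one score.** A threshold $t\le Y_j$ is feasible for $Y$ if and only if it is feasible for $Y^j$. Indeed, in both vectors entry $j$ counts in $R(t)$, and it does not count in $N(2\theta-t)$ for any $\theta<t$. Therefore $j\in\widehat S(q)$ implies $Y_j\in\mathcal T_j$ and $|\widehat S(q)|=R_j$.

The tail condition extends to open half-lines by monotone limits. Conditioning on $Y_{-j}$ and using (5) gives

$$
\mathrm{FDR}\le\sum_{j\in\mathcal H_0}\mathbb E\frac{\mathbf 1\{Y_j\in\mathcal T_j\}}{R_j}
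\le q(\mu)\,\mathbb E\sum_{j\in\mathcal H_0}\frac{\mathbf 1\{2\mu-Y_j\in\mathcal T_j\}}{N_j}+\frac{\eta m_0}r.
$$

**Step 2: the last sum is at most one.** Let $J=\{j\in\mathcal H_0:2\mu-Y_j\in\mathcal T_j\}$, and suppose $J\neq\emptyset$. Choose $k\in J$ with the largest score. Some $t$ feasible for $Y^k$ satisfies $Y_k\le2\mu-t<t$.

Take $j\in J\setminus\{k\}$. Up to a permutation, $Y^j$ is obtained from $Y^k$ by raising the entry $Y_j$ to $Y_k$. This leaves $R(t)$ unchanged and cannot increase any value of $N$. So $t$ is also feasible for $Y^j$.

Every $i\in J$ has $2\mu-Y_i\ge2\mu-Y_k\ge t$. Thus $N_j\ge|J|$ for all $j\in J$, and $\sum_{j\in J}1/N_j\le1$. $\square$

## B Proofs of Theorem 3.3 and Corollary 3.4

**Algorithm 1.** By Assumption 3.1(b), $\#\{i:Z_i<\mu\}$ is stochastically at most $\mathrm{Bin}(n,1/2)$. So $\mathbb P(U<\mu)\le\delta$, and

$$\mathbb E\,q(\mu)\le\delta+(1-\delta)\frac{\alpha-\delta}{1-\delta}=\alpha.$$

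Apply Proposition 3.2 conditionally on $Z$ and take expectations.

**Algorithm 2.** At $\theta=\mu$, both counts defining $\mathcal C$ are stochastically at least $\mathrm{Bin}(n,1/2)$. Hoeffding's inequality gives $\mathbb P(\mu\notin\mathcal C)\le\delta$.

Condition on $Y$, on $Z_1,\dots,Z_{n_0}$, and on $|Z_i-\mu|$ for $i>n_0$. This fixes $\psi$ and $w_\mu$. Since $\psi$ is odd and $\psi'$ is even, it also fixes the law of $D_\mu(s)$ under uniform signs. By Assumption 3.1(b), that law is the conditional law of $D_\mu$. The ratio in (3) therefore has mean one at $\theta=\mu$, and $\mathbb E\,q(\mu)\le\delta+(\alpha-\delta)=\alpha$.

Apply Proposition 3.2 to each half, conditionally on $Z$ and the other half. Each of $S_1,S_2$ has FDR at most $\alpha+\eta m_0/r$. Given the data, the expected FDP after Step 5 is zero if either set is empty. Otherwise it is the average of their two FDPs. This proves the theorem. $\square$

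**Corollary 3.4.** Condition on $Z$ and put $\eta'=\eta+2L(\mu-U)_+$. For a null $j$ and any $t$,

$$\mathbb P(Y_j\ge t)\le\mathbb P(Y_j\le2\mu-t)+\eta\le\mathbb P(Y_j\le2U-t\mid Z)+\eta'.\tag{6}$$

Proposition 3.2 with center $U$ bounds the conditional FDR by $\alpha+\eta'm/r$. Since $U\ge\bar Z$, we have $\mathbb E(\mu-U)_+\le\sigma/\sqrt n$. This gives the first bound.

For the second, let $\Gamma$ be the largest deviation of $\#\{j\in\mathcal H_0:Y_j\le t\}$ from its mean over all $t$. Symmetrization and Doob's $L^2$ inequality give $\mathbb E\,\Gamma\le4\sqrt m$. By (6), at a feasible $t$ the number of selected nulls is at most $N(2U-t)+m\eta'+2\Gamma$. Also $N(2U-t)\le\alpha R(t)$ and $R(t)\ge r$. Hence $\mathrm{FDP}\le\alpha+(m\eta'+2\Gamma)/r$, and we take expectations. $\square$

## C Proof of Proposition 3.6

(a) Fix a data vector $(y,z)$ and take $\mu$ larger than all its entries. Make every test unit null, with $Y=y$. Let the $Z_i$ be independent and uniform on $\{z_i,2\mu-z_i\}$. Assumption 3.1 holds with $\eta=0$, and $(y,z)$ occurs with probability $2^{-n}$. Every nonempty selection has FDP one, so $2^{-n}\,\mathbb P(\widehat S\ne\emptyset\mid y,z)\le\alpha$.

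(b) Choose $b''\in(b,b')$ and put $t=\mu+\sqrt{2b''\log m}$. Condition on $U$, whose law does not depend on $m$. The expectation of $N(2U-t)$ is at most $m^{1-b''+o(1)}=o(m^{1-b})$. The fraction of aligned scores above $t$ tends to one in probability. Hence $\widehat H(U,t)\to0$ in probability. Since $\widehat H$ is nondecreasing in $\theta$, the threshold $t$ is feasible with probability tending to one. Bounded convergence finishes the proof. $\square$

## D Proof of Theorem 3.8(a) and (c)

Write $\tilde O(\cdot)$ for bounds up to powers of $\log n$. Write $e_n$ for any quantity that is $o(1/n)+O(\epsilon)$. All such bounds are deterministic and uniform on the events specified.

Let $\varphi=-p'/p$ and $M=\sup|(\log p)''|$. Taylor's theorem gives

$$\big|\log\{p(x-d)/p(x)\}-d\varphi(x)\big|\le Md^2/2.\tag{7}$$

Integrating yields $\int e^{d\varphi}p\le e^{Md^2/2}$ for all $d$. So $\varphi$ has all exponential moments under $p$, and $0<I<\infty$.

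**Step 1: the chosen score function is efficient.** Let $A_k=\int\psi_k^2p$ and $B_k=\int\psi_k'p=\int\psi_k\varphi p$. By Cauchy–Schwarz, $A_k/B_k^2\ge1/I$. The function $\varphi$ is odd, and the $\psi_k$ are dense among odd functions in $L^2(p)$. Hence the infimum of $A_k/B_k^2$ over $k$ with $B_k>0$ is $1/I$.

By Hoeffding's inequality and a union bound, the following hold with probability $1-O(n^{-2})$:

- $\tilde\mu-\mu=\tilde O(n^{-1/4})$;
- $\tilde A_k-A_k$ and $\tilde B_k-B_k$ are $\tilde O(n^{-1/4})$ for all $k\le n$ with $\|\psi_k\|\le\log n$.

For the second claim, first center at $\mu$ and then use the derivative bounds to move to $\tilde\mu$. On this event, every fixed $k$ with $B_k>0$ is a candidate for all large $n$. So the values $A,B$ belonging to the chosen $\psi$ satisfy

$$B\ge\frac1{2\log n},\qquad\frac A{B^2}=\frac1I+o(1).\tag{8}$$

**Step 2: the one-step estimate barely depends on $\theta$.** Let $\Psi_l(\theta)$ be the average of $\psi^{(l)}(Z_i-\theta)$ over $i>n_0$, and let $Q(\theta)$ be the average of $\psi^2(Z_i-\theta)$. Let $\mathcal E_0$ be the event that (8) holds and that $|\Psi_1(\mu)-B|$ and $|Q(\mu)-A|$ are at most $n^{-1/2}\log^3n$. Let $\mathcal E\subseteq\mathcal E_0$ require in addition that:

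- $\Psi_0(\mu)$ and $\Psi_2(\mu)$ are $\tilde O(n^{-1/2})$;
- $\mathcal C$ contains $\mu$ and has diameter $\tilde O(n^{-1/2})$;
- in each test half, uniformly in $t$, the fraction of units with $Y_j\ge t$ is $\bar F(t)+O(\epsilon)$, and the fraction that are aligned with $Y_j\ge t$ is $\pi_1\beta(t)+O(\epsilon)$.

The functions $\psi$ and $\psi''$ are odd, and $p(0)>0$. So the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities give $\mathbb P(\mathcal E^c)=O(n^{-2})$.

On $\mathcal E$, the derivative bounds extend these $\tilde O(n^{-1/2})$ estimates of $\Psi_0,\Psi_1,\Psi_2,Q$ to all $\theta$ in the interval $\mathcal C$. There $D_\theta=\Psi_0/\Psi_1=\tilde O(n^{-1/2})$, and

$$
v_\theta:=\mathbb E_sD_\theta(s)^2=\frac{Q}{(n-n_0)\Psi_1^2}=\frac{1+o(1)}{nI},\qquad
\frac{d}{d\theta}(\theta+D_\theta)=\frac{\Psi_0\Psi_2}{\Psi_1^2}=\tilde O(n^{-1}).
$$

With $D=D_\mu$, it follows that

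$$\theta+D_\theta=\mu+D+\tilde O(n^{-3/2})\qquad(\theta\in\mathcal C).\tag{9}$$

The event $\mathcal E_0$ is determined by the first $n_0$ calibration scores and the magnitudes $|Z_i-\mu|$. Given these, $D$ is a Rademacher sum with variance $v_\mu$ and fourth moment at most $3v_\mu^2$. On $\mathcal E_0$ we have $v_\mu=(1+o(1))/(nI)$. Applying Cauchy–Schwarz on $\mathcal E_0\setminus\mathcal E$ gives

$$\mathbb E[D\mathbf 1_{\mathcal E}]=o(1/n),\qquad\mathbb E[D^2\mathbf 1_{\mathcal E}]=\frac{1+o(1)}{nI}.\tag{10}$$

**Step 3: expansion of the budget.** Work on $\mathcal E$. The function $H(\theta,t)=F(2\theta-t)/\bar F(t)$ is $C^3$, with $H(\mu,t)=h(t)$ for $t\ge\mu$ and $\partial_\theta H(\mu,t^*)=a$. By compactness, there are a closed interval $\mathcal N$ around $\mu$, lying below $t^*$, and a constant $c>0$ such that

$$H<1,\qquad\partial_tH\le-c\qquad\text{on }\mathcal N\times[\min\mathcal N,\ t^*+1].\tag{11}$$

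On the part of this rectangle where $t>\theta$, the estimate (1) from either half equals $H+O(\epsilon)$.

After shrinking $\mathcal N$, the equation $H(\theta,t(\theta))=\alpha$ defines a $C^3$ function with $t(\mu)=t^*$. By (11), $\tilde t(\theta)=t(\theta)+O(\epsilon)$ on $\mathcal N$.

Put $W(\theta,d)=H(\theta,t(\theta+d))$ and $\kappa=\frac12W_{dd}(\mu,0)$. Then $W(\theta,0)=\alpha$ and $W_d(\mu,0)=-a$. For $\theta\in\mathcal C$ and $d$ in a fixed neighborhood of zero, $w_\theta(d)=W(\theta,d)+O(\epsilon)$. Therefore

$$w_\theta(d)=\alpha+W_d(\theta,0)\,d+\tfrac12W_{dd}(\theta,0)\,d^2+O(|d|^3+\epsilon).$$

Because $w_\theta$ is bounded, this expansion holds for all real $d$. The variable $D_\theta(s)$ has mean zero and third absolute moment $O(n^{-3/2})$. Hence

$$\mathbb E_sw_\theta(D_\theta(s))=\alpha+\frac\kappa{nI}+e_n.$$

By (9), $w_\theta(D_\theta)=H(\theta,t(\mu+D))+e_n=\alpha+o(1)$. Substituting in (3) gives, uniformly over $\theta\in\mathcal C$,

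$$
q(\theta)=H(\theta,t(\mu+D))-\frac\kappa{nI}+e_n=H(\theta,t_0)+e_n,
\qquad t_0:=t(\mu+D)-\frac{\kappa}{nI\,h'(t^*)}.\tag{12}
$$

**Step 4: power.** The number $t_0$ depends neither on $\theta$ nor on the half. By (11) and (12), there is a deterministic $\zeta_n=o(1/n)+O(\epsilon)$ such that, in both halves, $t_0+\zeta_n$ is feasible and no $t\le t_0-\zeta_n$ is feasible.

Both selections thus have size $(m/2)\{\bar F(t_0)+e_n\}$, and the thinning in Algorithm 2 removes only $me_n$ units. The fraction of aligned units selected is $\beta(t_0)+e_n$. Taking $\theta=\mu$ in the expansion of $H(\theta,t_0)$ gives

$$h(t_0)=\alpha-aD+\kappa\Big(D^2-\frac1{nI}\Big)+o(1/n).$$

Since $\beta(t_0)=\rho(h(t_0))$, $\rho$ is $C^3$ near $\alpha$, and $|D|^3=o(1/n)$,

$$\beta(t_0)=\rho(\alpha)+\gamma\Big\{-aD+\kappa\Big(D^2-\frac1{nI}\Big)\Big\}+\tfrac12\rho''(\alpha)a^2D^2+o(1/n).$$

Take expectations, using (10) and $\mathbb P(\mathcal E^c)=O(n^{-2})$. This proves (a).

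**Part (c).** Since $\delta<\alpha<1/2$, the central limit theorem gives $k\ge k_0:=\lfloor n/2+c_0\sqrt n\rfloor$ for some $c_0>0$ and all large $n$. So Algorithm 1 selects a subset of what the level-$\alpha$ mirror rule centered at $Z_{(k_0)}$ selects.

As in Step 3, outside an event of probability $O(n^{-2})$ the latter rule selects a fraction $\beta(t(Z_{(k_0)}))+O(\epsilon)$ of the aligned units. The derivative of $\beta(t(\theta))$ at $\mu$ is $-\gamma a<0$. The probability transform of $Z_{(k_0)}$ is a beta variable with mean $1/2+c_0/\sqrt n+O(1/n)$ and variance $O(1/n)$. A Taylor expansion in this variable bounds the power by

$$\rho(\alpha)-\frac{\gamma ac_0}{p(0)\sqrt n}+O(1/n+\epsilon).\qquad\square$$

## E Proof of Theorem 3.8(b)

**Step 1: models with the same test distribution.** Under $\mathbb P_\theta$, draw the $Y_j$ i.i.d. from $f$ and declare unit $j$ null with probability $\ell_\theta(Y_j)$. Independently, draw the $Z_i$ from $p(\cdot-\theta)$.

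Given the labels, the null test scores have density proportional to $\min\{f(x),f(2\theta-x)\}$, which is symmetric about $\theta$. Validity therefore gives

$$\mathbb E_\theta L_\theta\le\alpha,\qquad L_\theta:=\frac1{|\widehat S|\vee1}\sum_{j\in\widehat S}\ell_\theta(Y_j).\tag{13}$$

The triple $(Y,Z,\widehat S)$ has the same law under $\mathbb P_\mu$ as under the true model. We write $\mathbb P$ and $\mathbb E$ for this law.

**Step 2: comparison with a threshold rule.** Define $\tau\in[-\infty,\infty]$ by $\bar F(\tau)=|\widehat S|/m$. Let $\Gamma_m$ be the Kolmogorov distance between $F$ and the empirical law of $Y$. For every $\theta$, $\mathbb E_\theta\Gamma_m=O(m^{-1/2})=o(1/n)$.

For any continuous nonincreasing $\chi:\mathbb R\to[0,1]$, extended to $\pm\infty$ by its limits,

$$
\frac1m\sum_{j\in\widehat S}\chi(Y_j)\ge\chi(\tau)\bar F(\tau)-\frac1m\sum_{j=1}^m\{\chi(\tau)-\chi(Y_j)\}_+\ge\int_\tau^\infty\chi f-\Gamma_m.\tag{14}
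$$

The last inequality holds because $\{\chi(\tau)-\chi\}_+$ has total variation at most one.

Take $\chi=\ell$. In the true model, the conditional expected number of true selections is then at most $m\{\pi_1\beta(\tau)+\Gamma_m\}$. Replacing $|\mathcal H_1|\vee1$ by $m\pi_1$ changes the power by at most $\mathbb E|1-|\mathcal H_1|/(m\pi_1)|=O(m^{-1/2})$. Hence

$$\mathrm{Power}\le\mathbb E\,\beta(\tau)+o(1/n).\tag{15}$$

Fix $\varepsilon\in(0,1)$ and let $\mathcal A=\{|\tau-t^*|\le\varepsilon\}$. By (T), choose $t_1>t^*+1$ with $\rho(\alpha)-\beta(t_1)-\gamma\alpha>0$. Consider

$$V=\rho(\alpha)-\beta(\tau)+\gamma(L_\mu-\alpha).$$

On $\{\tau>t_1\}$, $V$ is bounded below by a positive constant. On $\{\tau\le t_1\}$ we have $V=G(\tau)+\gamma\{L_\mu-h(\tau)\}$, and (14) with $\chi=\ell_\mu$ gives

$$L_\mu\ge h(\tau)-\Gamma_m/\bar F(t_1).\tag{16}$$

By (T) and compactness, $G$ is bounded away from zero on $\{t\in[-\infty,t_1]:|t-t^*|\ge\varepsilon\}$. Combining these facts with (15) gives, for some $c>0$,

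$$
\rho(\alpha)-\mathrm{Power}+o(1/n)\ \ge\ c\,\mathbb P(\mathcal A^c)+\mathbb E\big[\mathbf 1_{\mathcal A}\{G(\tau)+\gamma|L_\mu-h(\tau)|\}\big]+\gamma(\alpha-\mathbb EL_\mu).\tag{17}
$$

Every term on the right is nonnegative.

**Step 3: consequences of a small loss.** Let $K'=\liminf n\{\rho(\alpha)-\mathrm{Power}\}$. We must show $K'\ge K$. Assume $K'<\infty$ and pass to a subsequence attaining it.

Each term on the right of (17) is then $O(1/n)$. In particular, $\tau\to t^*$ and $L_\mu\to\alpha$ in probability. Put

$$X=\sqrt n\,\{h(\tau)-\alpha\}\mathbf 1_{\mathcal A},\qquad b_\varepsilon=\inf_{0<|t-t^*|\le\varepsilon}\frac{G(t)}{\{h(t)-\alpha\}^2}.$$

By (T), $b_\varepsilon>0$, and $b_\varepsilon\to-\rho''(\alpha)/2$ as $\varepsilon\downarrow0$. From (17),

$$\mathbb EX=O(n^{-1/2}),\qquad\limsup\mathbb EX^2\le K'/b_\varepsilon.\tag{18}$$

Let $S^*=\{j:Y_j\ge t^*\}$ and $\lambda=\ell_\mu(t^*)$. Since $\ell_\mu$ is monotone,

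$$
\frac1m\sum_{j\in\widehat S\triangle S^*}|\ell_\mu(Y_j)-\lambda|
=\bar F(\tau)(L_\mu-\lambda)-\frac1m\sum_{j\in S^*}\{\ell_\mu(Y_j)-\lambda\}.
$$

Both terms on the right converge in probability to $\bar F(t^*)(\alpha-\lambda)$. Also $\ell_\mu(Y_1)\ne\lambda$ almost surely. It follows that

$$|\widehat S\triangle S^*|/m\to0\quad\text{in probability}.\tag{19}$$

**Step 4: move the center.** Fix $u>0$, let $\theta=\mu+u/\sqrt n$, and put $\Lambda=\prod_ip(Z_i-\theta)/p(Z_i-\mu)$. This is the likelihood ratio of the observed data.

By (7) and dominated convergence, the variable $p(Z_1-\mu-d)/p(Z_1-\mu)-1$ has mean zero, variance $Id^2+o(d^2)$, and third absolute moment $O(|d|^3)$. Consequently

$$\operatorname{Var}\Lambda\to e^{Iu^2}-1,\qquad\mathbb E\Lambda^3=O(1).$$

So $\tau\to t^*$ and (19) also hold under $\mathbb P_\theta$. Hölder's inequality gives $\mathbb P_\theta(\mathcal A^c)=O(n^{-2/3})$.

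Let $\xi_\theta=(\ell_\theta-\ell_\mu)/(\theta-\mu)$. Since $f'\in L^1$, replacing $f(2\theta-x)$ by $f(2\mu-x)+2(\theta-\mu)f'(2\mu-x)$ changes $\xi_\theta f$ by $o(1)$ in $L^1$. Dominated convergence then shows that $\xi_\theta\to\xi$ in $L^1(f)$, where

$$\xi(x)=\frac{2f'(2\mu-x)}{f(x)}\mathbf 1\{x>\mu\},\qquad\int_{t^*}^\infty\xi f=2f(2\mu-t^*).$$

For any $T>0$,

$$
\mathbb E_\theta\Big|\frac1m\sum_{j\in\widehat S}\xi_\theta(Y_j)-\frac1m\sum_{j\in S^*}\xi(Y_j)\Big|
\le\|\xi_\theta-\xi\|_{L^1(f)}+T\,\mathbb E_\theta\frac{|\widehat S\triangle S^*|}m+\int(|\xi|-T)_+f.
$$

Let $n\to\infty$ and then $T\to\infty$. With the law of large numbers, this shows that $m^{-1}\sum_{j\in\widehat S}\xi_\theta(Y_j)\to2f(2\mu-t^*)$ in $L^1(\mathbb P_\theta)$. The factor $\mathbf 1_{\mathcal A}/\bar F(\tau)$ is bounded and tends to $1/\bar F(t^*)$ in probability. Hence

$$\mathbb E_\theta\big[\mathbf 1_{\mathcal A}\sqrt n\,(L_\theta-L_\mu)\big]\to au.\tag{20}$$

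**Step 5: the variance bound.** Use (13), then (16), and finally (20):

$$
\begin{aligned}
0&\ge\sqrt n\,\mathbb E_\theta(L_\theta-\alpha)\\
&\ge\mathbb E_\theta\big[\mathbf 1_{\mathcal A}\sqrt n(L_\theta-L_\mu)\big]+\mathbb E_\theta X-\frac{\sqrt n\,\mathbb E_\theta\Gamma_m}{\bar F(t_1)}-\alpha\sqrt n\,\mathbb P_\theta(\mathcal A^c)\\
&=au+\mathbb E[\Lambda X]+o(1).
\end{aligned}
$$

By Cauchy–Schwarz, $|\mathbb E[\Lambda X]|\le|\mathbb EX|+(\operatorname{Var}\Lambda\cdot\mathbb EX^2)^{1/2}$. With (18), this gives

$$a^2u^2\le(e^{Iu^2}-1)\,K'/b_\varepsilon.$$

Letting $u\downarrow0$ yields $K'\ge b_\varepsilon a^2/I$. Letting $\varepsilon\downarrow0$ yields $K'\ge-\rho''(\alpha)a^2/(2I)=K$. $\square$
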